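# Descend, Then Perturb: A Short Convergence Proof for Progressive Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Progressive training lowers the cost of federated learning by growing a network while it is being trained. Wang, Stich, He and Fritz (2022) bound the iteration complexity of their method, ProgFed, through a second-moment calculation that tracks gradient alignment, stepsize and noise together. We give a shorter proof that evaluates the loss at the mean of the next iterate. Each update then splits into a deterministic descent step and a centered perturbation, and each part takes one line. The proof needs no bias–variance decomposition and no division by the alignment factor. It gives both rates with explicit constants. The printed theorem needs four qualifications, and we show by quadratic examples that none can be dropped.

## 1. Introduction

ProgFed (Wang et al., 2022) trains a sequence of increasingly deep sub-models, using temporary heads until the full model is reached. Small sub-models are cheap to train and to transmit. However, their gradients are not gradients of the full loss $f$, so the usual guarantee for stochastic gradient descent (SGD) does not apply directly.

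Wang et al. multiply the stepsize $\gamma$ by an alignment factor $\alpha_t$ and obtain an $\mathcal O(1/\epsilon^2)$ rate in their Theorem 3.3. Their proof adapts that of Mohtashami et al. (2022) and is the simplest earlier one we know. It (i) expands $f$ along the whole noisy update, (ii) decomposes the second moment of that update into a squared mean and a variance, and (iii) absorbs the squared mean into the linear term using the factor $1-\gamma_tL/(2\alpha_t)$. After summing over time, it refers to the earlier paper for the stepsize substitution.

Steps (ii) and (iii) arise from expanding around the current iterate $\mathbf x_t$, where the update is not centered. We pass instead through $\mathbf y_t=\mathbf x_t-\gamma\mathbf u_t$, the conditional mean of $\mathbf x_{t+1}$, and bound $f(\mathbf y_t)$ from both sides:

$$
\mathbb E_t f(\mathbf x_{t+1})-\tfrac{L\gamma^2}{2}\alpha_t^2\sigma^2\;\le\; f(\mathbf y_t)\;\le\; f(\mathbf x_t)-\tfrac{\gamma}{2}\|\mathbf u_t\|^2 .
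$$

The left inequality does not use alignment, and the right one does not use probability. Over the whole run, the noise costs only a fixed multiple of the initial gap, so there are no two error terms to balance. Table 1 compares the arguments.

**Table 1.** Ingredients of the two proofs.

| | Wang et al. (2022) | This paper |
|---|---|---|
| One-step estimate | seven-line chain | two independent lines |
| Uses of the quadratic upper bound | one | two |
| Bias–variance decomposition | yes | no |
| Division by $\alpha_t$ | yes | no |
| Stepsize substitution | by reference | one line |

The paper makes three contributions.

- We prove both parts of the ProgFed theorem by a short, self-contained argument (Appendix A.1).
- Our main inequality holds for every $\gamma\le 1/L$ and every value of $\alpha_t$, including zero and negative values. It contains the bound derived by Wang et al., with the same constants.
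- We identify the qualifications that the printed statement needs and give a counterexample for each (Section 4).

## 2. Related Work

**Partial and progressive training.** Progressive growing was popularized in image generation by Karras et al. (2018). The alignment factor and the norm discrepancy $q$ come from Mohtashami et al. (2022). So does the step from the sub-model rate to the full-model rate, which we keep. Szlendak et al. (2024) observe that the second ProgFed bound depends on the trajectory and need not be finite, and they analyze a randomized alternative. Kazantsev et al. (2026) study staged training with frozen blocks. These two works treat other algorithms, whereas we keep the iteration analyzed by Wang et al.

**Biased SGD.** The nonconvex SGD rate, and the form of stepsize used here, go back to Ghadimi and Lan (2013). Noisy descent directions and biased gradients are treated by Bertsekas and Tsitsiklis (2000), Ajalloeian and Stich (2020), and Demidovich et al. (2023). Their guarantees concern the full gradient and assume a uniform relation between it and the mean update. The first part of the ProgFed theorem has no such assumption.

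**Splitting an update.** The intermediate point $\mathbf y_t$ is not our invention. Kleinberg et al. (2018) use it to interpret SGD as descent on a smoothed loss. Durmus et al. (2018) split a Langevin step into a gradient step and a Gaussian step, and their Lemma 3 is the Gaussian case of our left inequality. Our right inequality is the familiar sufficient-decrease estimate for a projected gradient step. What we add is the observation that these two estimates together prove the ProgFed theorem.

## 3. Descend, Then Perturb

We first write progressive training as a single recursion in the parameter space of the full model, and then state the theorem.

### 3.1 Progressive Training

**Sub-models.** A network has blocks $E_1,\dots,E_S$ and a final head $G_S$. Stage $s$ trains $G_s\circ E_s\circ\dots\circ E_1$, where the head $G_s$ is temporary if $s<S$. This sub-model has parameters $\mathbf x^s$ and loss $f^s$. The full loss is $f=f^S\colon\mathbb R^d\to\mathbb R$.

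**Updates.** A nondecreasing schedule assigns a stage $s=s(t)$ to each iteration $t=0,\dots,T-1$. Given a stochastic gradient $g^s$ of $f^s$, the iteration performs
$$\mathbf x^s_{t+1}=\mathbf x^s_t-\gamma_t\, g^s(\mathbf x^s_t).$$
When the stage changes, the trained blocks are kept, the temporary head is dropped, and the new parts start from their initial weights. We fix all initial weights in advance, conditioning on them if they are random.

### 3.2 Convergence Analysis

**Notation.** The vector $\mathbf x_t\in\mathbb R^d$ holds the weights of the full model, with inactive parts at their initial values. The subscript $|E_s$ deletes the coordinates of a temporary head and pads with zeros to give a vector in $\mathbb R^d$. In stage $S$ it deletes nothing. Put
$$\mathbf h_t=\nabla f^s(\mathbf x_t^s)_{|E_s},\qquad \mathbf g_t=g^s(\mathbf x_t^s)_{|E_s}.$$
A change of stage does not move $\mathbf x_t$, so $\mathbf x_{t+1}=\mathbf x_t-\gamma_t\mathbf g_t$ for every $t$. Define

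$$
r_t=\frac{\langle\nabla f(\mathbf x_t),\mathbf h_t\rangle}{\|\mathbf h_t\|^2},\qquad
\alpha_t=\min\{1,r_t\},\qquad
q_t=\frac{\|\nabla f(\mathbf x_t)\|}{\alpha_t\|\mathbf h_t\|},
$$

where $0/0=1$ and $c/0=\infty$ for $c>0$. These are the $\alpha_t$ and $q_t$ of Wang et al., and both equal $1$ in stage $S$.

We write $\mathbb E_t$ for expectation given everything before the draw of the $t$-th stochastic gradient. The gap $F_0=f(\mathbf x_0)-\inf f$ is taken to be finite and positive. If it is zero, $\mathbf x_0$ is already optimal.

**Assumption 3.1 (Smoothness).** The full loss $f$ has an $L$-Lipschitz gradient, with $L>0$.

**Assumption 3.2 (Noise).** In each iteration, the error $g^s(\mathbf x^s_t)-\nabla f^s(\mathbf x^s_t)$ has conditional mean zero and conditional second moment at most $\sigma^2$.

Deleting coordinates and padding with zeros preserves both properties, so they also hold for $\mathbf g_t-\mathbf h_t$.

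**Theorem 3.3.** *Under Assumptions 3.1 and 3.2, run progressive training with $\gamma_t=\alpha_t\gamma$, where $0<\gamma\le1/L$. Then*

$$
\gamma\sum_{t=0}^{T-1}\mathbb E\big[\alpha_t^2\|\mathbf h_t\|^2\big]\;\le\;2F_0+L\gamma^2\sum_{t=0}^{T-1}\mathbb E\big[\alpha_t^2\sigma^2\big]. \tag{1}
$$

*Suppose further that $\alpha_t\ge-1$ for all $t$. For any $\kappa>0$, set*

$$
\gamma=\min\Big\{\frac1L,\Big(\frac{\kappa F_0}{L\sigma^2T}\Big)^{1/2}\Big\},\qquad
N(\epsilon)=\max\Big\{\frac{(2+\kappa)^2}{\kappa}\cdot\frac{\sigma^2}{\epsilon^2},\ \frac{2+\kappa}{\epsilon}\Big\}\cdot LF_0 .
$$

*The following hold for every $\epsilon>0$, with implied constants that depend only on $\kappa$.*

- *We have $\frac1T\sum_{t=0}^{T-1}\mathbb E\big[\alpha_t^2\|\mathbf h_t\|^2\big]<\epsilon$ whenever*
$$T>N(\epsilon)=\mathcal O\Big(\frac{\sigma^2}{\epsilon^2}+\frac1\epsilon\Big)\cdot LF_0 .$$

- *Let $Q=\max_{t<T}|q_t|$. Then $\frac1T\sum_{t=0}^{T-1}\mathbb E\big[Q^{-2}\|\nabla f(\mathbf x_t)\|^2\big]<\epsilon$ whenever $T>N(\epsilon)$. In particular, if $Q\le q$ almost surely for a constant $q$, then $\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\mathbf x_t)\|^2<\epsilon$ whenever*
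$$T>N(\epsilon/q^2)=\mathcal O\Big(\frac{q^4\sigma^2}{\epsilon^2}+\frac{q^2}\epsilon\Big)\cdot LF_0 .$$

The proof is in Appendix A.1. When $\alpha_t\ge-1$, dividing (1) by $\gamma T$ gives the bound $2F_0/(\gamma T)+\gamma L\sigma^2$ reached by Wang et al., so nothing that their argument establishes is lost. Our statement differs from their printed one in four respects.

1. The guarantees are in expectation, as in their proof and in the theorem of Mohtashami et al.
2. Their stepsize $\min\{1/L,(F_0/(\sigma^2T))^{1/2}\}$ is the case $\kappa=L$, for which the implied constant depends on $L$. Taking $\kappa=1$ gives absolute constants: $N(\epsilon)=\max\{9\sigma^2/\epsilon^2,\,3/\epsilon\}\,LF_0$.
3. The rates require $\alpha_t\ge-1$. The last line of their Lemma A.1 uses this implicitly, in the form $\alpha_t^2\le1$.
4. We maximize $|q_t|$ rather than $q_t$. Their proof uses $q_t^2\le q^2$, and the two definitions agree when all $\alpha_t\ge0$.

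## 4. Examples

### 4.1 Setup

We show that the statement becomes false if any one of the four qualifications is removed. These examples play no part in the proof. In each, the heads have no parameters, $E_1$ has one parameter $x$, and the target accuracy is $\epsilon=1$. The gradient errors $\xi_t$ are independent and uniform on $\{-\sigma,\sigma\}$.

### 4.2 Analysis of the Qualifications

**Effect of the expectation.** Take $S=1$, $f(x)=x^2/2$ and $x_0=\sigma=1$. With probability $2^{-T}$, every $\xi_t$ equals $-1$. On this event all stochastic gradients vanish, so $x_t=1$ throughout and the average squared gradient is $1$. Hence no number of iterations gives an almost sure guarantee.

**Effect of the stepsize.** Take $S=1$, $f(x)=Lx^2/2$ with $L\ge1$, and $\sigma=F_0=1$. For $T\le L^2$ the printed stepsize equals $1/L$, so $x_{t+1}=-\xi_t/L$. Thus $|f'(x_t)|^2=1$ for $t\ge1$, while $|f'(x_0)|^2=2L$. More than $L^2$ iterations are needed, whereas an absolute constant would promise $\mathcal O(L)$. Theorem 3.3 with $\kappa=L$ gives $N(1)=(2+L)^2$, which is of the right order.

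**Effect of negative alignment.** Take $S=2$, $f(x)=x^2/2$, $f^1(x)=(x-1-\delta)^2/2$ with $\delta>0$, and $x_0=\sigma=1$. Start in stage 1. Then
$$\alpha_0=-1/\delta,\qquad \alpha_0h_0=1,\qquad x_1=1-\gamma+\gamma\xi_0/\delta .$$
Fix $T\ge2$ and let $\delta\to0$. The stepsize $\gamma$ does not change, so $|x_1|\to\infty$. Since $h_1$ is either $x_1$ or $x_1-1-\delta$, we get $\alpha_1\to1$ and $|\alpha_1h_1|\to\infty$. Given any $n$, a small enough $\delta$ therefore makes the average of $\alpha_t^2h_t^2$ at least $1$ for all $T\le n$. As $L$, $\sigma$ and $F_0$ do not depend on $\delta$, no iteration bound in these quantities is possible.

**Effect of the sign of $q_t$.** Take $S=2$, $f(x,z)=x^2/2+z^2$ with $z$ in $E_2$, and $f^1(x)=(x-2)^2/2$. Let $\sigma=0$ and start at $(1,1)$, so that $L=2$ and $\gamma=1/2$. Give stage 1 the first $\lceil T/4\rceil$ of $T\ge2$ iterations, which is the schedule Wang et al. recommend.

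In stage 1 we have $x_t=2^{-t}$ and $\alpha_t=x_t/(x_t-2)\in[-1,0)$, so $q_t<0$. In stage 2 we have $q_t=1$, and hence $\max_tq_t=1$. However, $z=1$ throughout stage 1, where consequently $\|\nabla f\|^2\ge4$. The average squared gradient is at least $1$ for every such $T$.

## 5. Discussion

Our proof shares two ingredients with the original: the quadratic upper bound for smooth functions and a sum over time. The simplification lies in the steps between and after them. For $S=1$ the theorem is the standard rate of nonconvex SGD, so every proof must establish at least that. Beyond this case, our one-step estimate uses only the scalar fact $\alpha_t^2\le\alpha_tr_t$.

That fact holds for any number between $0$ and $r_t$. The proof therefore applies unchanged to the clipped factor $\max\{-1,\min\{1,r_t\}\}$, for which the hypothesis $\alpha_t\ge-1$ is automatic.

The theorem keeps the limitations of the original. It concerns a single client, computing $\alpha_t$ requires gradients of the full loss, and $Q$ may be infinite. In particular, we do not remove the objection of Szlendak et al. (2024).

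## 6. Conclusion

An aligned progressive update is a descent step for the full loss, followed by centered noise. Bounding the two parts separately gives both ProgFed rates in a few lines, with explicit constants. It also shows that the lower bound on the alignment factor is needed only to keep the noise from being amplified.

## A. Appendix

### A.1 Proof of Theorem 3.3

Integrating $\langle\nabla f(\mathbf x+\tau\mathbf v)-\nabla f(\mathbf x),\mathbf v\rangle\le L\tau\|\mathbf v\|^2$ over $\tau\in[0,1]$ gives the standard bound (Nesterov, 2004, Lemma 1.2.3)

$$
f(\mathbf x+\mathbf v)\le f(\mathbf x)+\langle\nabla f(\mathbf x),\mathbf v\rangle+\tfrac L2\|\mathbf v\|^2 . \tag{2}
$$

**Lemma A.1.** *Let $0<\gamma\le1/L$, $\mathbf u_t=\alpha_t\mathbf h_t$ and $\mathbf y_t=\mathbf x_t-\gamma\mathbf u_t$. Then*

$$
\mathbb E_t f(\mathbf x_{t+1})-\tfrac{L\gamma^2}{2}\alpha_t^2\sigma^2\;\le\; f(\mathbf y_t)\;\le\; f(\mathbf x_t)-\tfrac{\gamma}{2}\|\mathbf u_t\|^2 .
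$$

*Proof.* **Descend.** Whatever the sign of $r_t$, the number $\alpha_t$ lies between $0$ and $r_t$. Hence $\|\mathbf u_t\|^2\le\alpha_tr_t\|\mathbf h_t\|^2=\langle\nabla f(\mathbf x_t),\mathbf u_t\rangle$. By (2) at $\mathbf x_t$ and $L\gamma\le1$,

$$
f(\mathbf y_t)\le f(\mathbf x_t)-\gamma\langle\nabla f(\mathbf x_t),\mathbf u_t\rangle+\tfrac\gamma2\|\mathbf u_t\|^2\le f(\mathbf x_t)-\tfrac\gamma2\|\mathbf u_t\|^2 .
$$

**Perturb.** The past determines $\mathbf y_t$ and $\alpha_t$, so $\mathbf x_{t+1}-\mathbf y_t=-\gamma\alpha_t(\mathbf g_t-\mathbf h_t)$ has conditional mean zero. The linear term of (2) at $\mathbf y_t$ therefore averages to zero, and Assumption 3.2 gives

$$
\mathbb E_tf(\mathbf x_{t+1})\le f(\mathbf y_t)+\tfrac{L\gamma^2}{2}\alpha_t^2\sigma^2 . \qquad\square
$$

*Proof of Theorem 3.3.* Shift $f$ so that $\inf f=0$. The lemma gives
$$2\,\mathbb E_tf(\mathbf x_{t+1})+\gamma\|\mathbf u_t\|^2\le2f(\mathbf x_t)+L\gamma^2\alpha_t^2\sigma^2 .$$
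All terms are nonnegative, so we may take expectations and chain these inequalities for $t=0,\dots,T-1$. Dropping $2\,\mathbb Ef(\mathbf x_T)\ge0$ yields (1).

If $\alpha_t\ge-1$, then $\alpha_t^2\le1$, and the last term of (1) is at most $L\gamma^2\sigma^2T\le\kappa F_0$. Thus

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\mathbf u_t\|^2\le\frac{(2+\kappa)F_0}{\gamma T}=(2+\kappa)\max\Big\{\frac{LF_0}{T},\Big(\frac{LF_0\sigma^2}{\kappa T}\Big)^{1/2}\Big\}.
$$

The right side is below $\epsilon$ exactly when $T>N(\epsilon)$, which proves the first item.

The second item follows because $Q^{-2}\|\nabla f(\mathbf x_t)\|^2\le\|\mathbf u_t\|^2$ on every trajectory. When $Q\le q$, apply it with $\epsilon/q^2$ in place of $\epsilon$. $\square$
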